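# When Kernel Bandits Meet Approximation Oracles: Optimal Regret without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial bandits in which a kernel correlates the expected payoffs of the arms and the feasible sets are accessible only through an approximation oracle. Regret bounds of order $\sqrt{N\Gamma_N}$, where $N$ is the number of rounds and $\Gamma_N$ is the information gain, are known when the payoffs are drawn from a Gaussian Process prior. For fixed payoffs, optimistic algorithms pay a further factor $\sqrt{\Gamma_N}$, and the usual remedy, elimination, needs more than an approximation oracle provides. We remove this factor for every kernel, every constraint, every monotone Lipschitz reward and every approximation oracle. For rewards that are Lipschitz in the infinite norm, we obtain regret $\tilde{\mathcal O}(\sqrt{N\Gamma_N})$, with no polynomial dependence on the number $K$ of arms played per round. For rewards that are Lipschitz in the 1-norm, we obtain $\tilde{\mathcal O}(\sqrt{KN\Gamma_{KN}}+K\Gamma_{KN})$ with one oracle call per round. Both algorithms run in polynomial time, and neither leading term can be improved beyond logarithmic factors.[1]

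[1] The notation $\tilde{\mathcal O}$ hides logarithms, including that of the number of arms, and treats the noise variance as a constant.

## 1. Introduction

In a Combinatorial Multi-Armed Bandit (CMAB), a learner repeatedly plays a feasible set of arms, called a *super-arm*, and sees a noisy payoff for each arm in it. Finding the best super-arm is often NP-hard even when the payoffs are known. The learner is therefore given an approximation oracle and is compared with the value that this oracle guarantees (Chen et al., 2013).

When there are many arms, as in the choice of bids and budgets for an advertising campaign, the learner must generalize from one arm to another. Accabi et al. (2018) proposed to split the arms into $C$ subsets and to model each subset by a Gaussian Process (GP). The regret bounds stated for their algorithm, GCB, grow as the square root of the information gain and only logarithmically in the number $M$ of arms. However, the analysis of both its variants, including the frequentist one, assumes that the payoffs are drawn from the prior. It gives no guarantee for a particular campaign.

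There is a real obstacle to dropping the prior. For fixed payoffs, narrow confidence intervals require the sampled arms to be chosen independently of the noise. Otherwise the intervals must be wider by a factor $\sqrt{\Gamma_N}$, and the regret bound becomes $\Gamma_N\sqrt N$. Non-combinatorial algorithms restore independence by eliminating bad actions and exploring the remaining ones in a prescribed way. An approximation oracle offers no way to search among the remaining super-arms. It only answers payoff vectors, and its answers can depend arbitrarily on the noise in those vectors.

We show that, despite this obstacle, an approximation oracle suffices for the optimal rate. We give two algorithms.

- **GCB-Split** handles rewards that are Lipschitz in the 1-norm, such as sums. For the linear kernel in dimension $d$ and polynomially many arms, it improves the bound $\tilde{\mathcal O}(d\sqrt{KN}+dK)$ of Takemura et al. (2021) to $\tilde{\mathcal O}(\sqrt{dKN}+dK)$.
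- **GCB-Audit** handles the rewards of Accabi et al. (2018), which are Lipschitz in the infinite norm. The sum of its *squared* per-round regrets is $\tilde{\mathcal O}(\Gamma_N)$. Its main tool is a rejection sampler that uses a holdout sample to find the errors of a predictor, in such a way that the holdout cancels out of the distribution of the result. One holdout can then serve for the entire run.

## 2. The Kernel-CMAB Setting

The set $\mathcal D$ of $M$ arms is the disjoint union of $\mathcal D_1,\dots,\mathcal D_C$. Each $\mathcal D_i$ carries a known kernel $k_i$ with $0<k_i(a,a)\le1$. The expected payoff $\mu:\mathcal D\to\mathbb R$ is fixed and unknown. Its restriction $\mu_i$ to $\mathcal D_i$ has norm at most 1 in the reproducing kernel Hilbert space of $k_i$; other norm bounds are handled by rescaling. Thus all expected payoffs lie in a known closed interval $J\subseteq[-1,1]$, and $J=[-1,1]$ is always a valid choice. We write $\Pi_J$ for the projection onto $J$.

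The feasible super-arms form a family $\mathcal S$ of non-empty subsets of $\mathcal D$. Each has at most $K$ arms, of which at most $K_0\le K$ lie in the same $\mathcal D_i$. In round $t\le N$, where $N\geq2$, the learner plays $S_t\in\mathcal S$. For each $a\in S_t$ it observes $\mu(a)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$ known. The expected reward of $S$ under a payoff vector $\eta\in J^{\mathcal D}$ is $r_\eta(S)$, and $r^*_\eta:=\max_{S\in\mathcal S}r_\eta(S)$.

**Assumption 1 (Monotonicity)** *If $\eta\le\eta'$ coordinatewise, then $r_\eta(S)\le r_{\eta'}(S)$ for all $S\in\mathcal S$.*

**Assumption 2 (Lipschitz continuity)** *For $p=1$ or $p=\infty$, we have $|r_\eta(S)-r_{\eta'}(S)|\le\Lambda_p\|\eta-\eta'\|_{p,S}$, where the norm is taken over the arms of $S$.*

Comparing both vectors with their coordinatewise maximum gives

$$r_\eta(S)-r_{\eta'}(S)\le\Lambda_p\|(\eta-\eta')_+\|_{p,S}.\tag{1}$$

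**Definition 1 (Approximation oracle)** *Let $\alpha,\beta\in(0,1]$. On a query $u\in J^{\mathcal D}$, an $(\alpha,\beta)$-oracle returns $S\in\mathcal S$ such that $r_u(S)\ge\alpha r_u^*$ with conditional probability at least $\beta$. The law of its answer may depend on $u$, on the earlier queries and answers, and even on $\mu$, but on nothing else.*

As usual, rewards are assumed non-negative when $\beta<1$.

**Definition 2 (Pseudo-regret and gap)** *The pseudo-regret of a policy and the gap of a super-arm are*

$$\mathcal R_N:=N\alpha\beta r^*_\mu-\mathbb E\sum_{t=1}^N r_\mu(S_t),\qquad \Delta(S):=(\alpha r_\mu^*-r_\mu(S))_+.$$

Throughout, we fix $\delta\in(0,1/N]$ and set

$$\ell_0:=1+\log(N+KN^2/\sigma^2),\qquad \ell:=\ell_0+\log(20MN^2/\delta).$$

## 3. Gaussian Processes and Information Gain

We use GPs only as a regression method. Let $k$ be the kernel that equals $k_i$ on $\mathcal D_i$ and vanishes between different subsets, and let $\phi$ be its feature map. Consider observations $\boldsymbol y$ at arms $a_1,\dots,a_n$. Let $\boldsymbol G$ be their Gram matrix and $\boldsymbol k(a):=(k(a_\tau,a))_\tau$. The posterior mean and variance are

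$$\hat\mu(a)=\boldsymbol q(a)^{\mathsf T}\boldsymbol y,\qquad \hat\sigma^2(a)=k(a,a)-\boldsymbol q(a)^{\mathsf T}\boldsymbol k(a),\qquad\text{where }\boldsymbol q(a):=(\boldsymbol G+\sigma^2\boldsymbol I)^{-1}\boldsymbol k(a).$$

Expanding the square gives the known identity $\hat\sigma^2(a)=\|\phi(a)-\sum_\tau q_\tau(a)\phi(a_\tau)\|^2+\sigma^2\|\boldsymbol q(a)\|^2$ (Vakili et al., 2021). The weights $q_\tau(a)$ vanish outside the subset containing $a$. Since $\|\mu_i\|\le1$, it follows that

$$\Big|\mu(a)-\sum_\tau q_\tau(a)\mu(a_\tau)\Big|\le\hat\sigma(a),\qquad \sigma^2\|\boldsymbol q(a)\|^2\le\hat\sigma^2(a).\tag{2}$$

The *maximum information gain* $\Gamma_n$ is the largest value of $\frac12\log\det(\boldsymbol I+\sigma^{-2}\boldsymbol G)$ over lists of $n$ arms, with repetitions allowed. If $\gamma_{i,n}$ is the same quantity for $\mathcal D_i$ alone, then $\Gamma_n=\max_{n_1+\dots+n_C=n}\sum_i\gamma_{i,n_i}$. Typical orders are $\gamma_{i,n}=\mathcal O(d\log n)$ for the linear kernel and $\mathcal O(\log^{d+1}n)$ for the squared exponential kernel (Srinivas et al., 2010).

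Suppose that at most $n$ arms are observed in batches, and let $\Sigma_\tau$ be the posterior covariance of batch $\tau$ given the earlier ones. Factoring the determinant gives

$$\sum_\tau\log(1+\sigma^{-2}\operatorname{tr}\Sigma_\tau)\le\sum_\tau\log\det(\boldsymbol I+\sigma^{-2}\Sigma_\tau)\le2\Gamma_n.\tag{3}$$

## 4. The GCB-Split and GCB-Audit Algorithms

### 4.1 GCB-Split

The first algorithm turns each observation $y$ of an arm $a$ into $N$ *copies*. It draws independent standard Gaussians $x_1,\dots,x_N$, with average $\bar x$, and sets

$$y^{(j)}:=y+\sigma\sqrt N\,(x_j-\bar x).\tag{4}$$

The copies are jointly Gaussian and uncorrelated, so they are independent $\mathcal N(\mu(a),N\sigma^2)$ variables. Round $t$ opens the $t$-th copy of all past observations. These copies have not influenced any earlier choice, so they give a noisy estimate that is free of selection bias. The algorithm averages these estimates over the rounds, separately for each arm.

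**Algorithm 1: GCB-Split** (parameter $\lambda>0$)

For $t=1,\dots,N$:

1. Compute the posterior mean $\theta_t$ and variance $\hat\sigma_t^2$ as in Section 3, using the $t$-th copies of all past observations.
2. For each arm $a$, set
$$p_t(a):=\hat\sigma_t^{-2}(a),\quad P_t(a):=\sum_{s\le t}p_s(a),\quad m_t(a):=\frac{\sum_{s\le t}p_s(a)\theta_s(a)}{P_t(a)},\quad w_t(a):=3\sqrt{\frac{\ell N}{P_t(a)}}.$$
3. Set $u_t(a):=\Pi_J\big(m_t(a)-w_t(a)+\lambda\hat\sigma_t^2(a)\big)$.
4. Play $S_t=\mathsf{Oracle}(u_t)$ and split the new observations by Equation (4).

The index is a *lower* confidence bound plus a multiple of the posterior *variance*. It is not always optimistic, but its total shortfall over the run is small for each fixed arm.

### 4.2 GCB-Audit

With the infinite norm, a shortfall on a single arm of the best super-arm can spoil a round. Adding up the shortfalls of its $K$ arms would cost a factor $\sqrt K$, so the second algorithm certifies all arms at once. Define

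$$L:=\lceil\tfrac12\log_2N\rceil,\qquad\varepsilon_j:=2^{-j},\qquad\rho_j:=\frac{\varepsilon_j}{\ell+3},\qquad n_j:=\Big\lceil\frac{2\sigma^2\ell}{\rho_j^2}\Big\rceil.$$

The algorithm maintains three objects.

- Each arm has a *level* $h(a)\in\{0,\dots,L\}$ and a *center* $z(a)$, both initially 0. They are meant to satisfy $|z(a)-\mu(a)|\le\varepsilon_{h(a)}$.
- A list of $F$ *corrections* $(a,Y,\rho)$ is initially empty. The *predictor* $g$ is the GP posterior mean that treats each correction as an observation $Y$ of $a$ with noise variance $\rho^2$.
- A *holdout* sample is initially empty. Its posterior mean and standard deviation are $\hat\mu_H$ and $\hat\sigma_H$.

If $\beta=1$, then $\mathsf{Query}(u)$ is a single oracle call. Otherwise it makes $\lceil\ell/\beta\rceil$ calls and keeps the answer with the largest $r_u$. In this case only, we assume that the learner can evaluate $r_u(S)$ for given $u$ and $S$. All ties are broken by a fixed order.

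**Algorithm 2: GCB-Audit**

Repeat the following *epoch*:

1. Set $(h',z'):=(h,z)$ and $A_1,\dots,A_L:=\emptyset$.
2. Repeat $\lceil LM/(F+1)\rceil$ times, without playing:
   - Let $S:=\mathsf{Query}(u)$, where $u(a):=\Pi_J(z'(a)+\varepsilon_{h'(a)})$ for all $a$.
   - Let $a\in S$ minimize $h'$. If $h'(a)=L$, mark $S$ as *final* and go to Step 3.
   - Otherwise *promote* $a$. Increase $h'(a)$ by one, and set $z'(a)$ to the projection of $g(a)$ onto $[z(a)-\varepsilon_{h(a)},z(a)+\varepsilon_{h(a)}]$. Add $a$ to $A_{h'(a)}$, with *witness* $S$.
3. For $j=1,\dots,L$ with $A_j\ne\emptyset$, obtain $(a,Y):=\mathsf{Audit}(j)$. The audit *passes* if $|Y-g(a)|\le2\rho_j$. If it fails, add the correction $(a,Y,\rho_j)$, discard the promotions and the mark, and start a new epoch at once.
4. *Commit* $(h,z):=(h',z')$. If a super-arm is marked as final, play it in all remaining rounds.

Step 2 simulates an optimistic algorithm as if the predictor were correct. Step 3 checks the predictor, coarse levels first. Passing the coarse audits ensures that the witnesses played in the next audit have small gaps.

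**Algorithm 3: Audit**$(j)$

1. While some $a\in A_j$ has $(1+\sqrt{2\ell})\hat\sigma_H(a)>\rho_j$, take the first such arm, play its witness once, and add the observation of $a$ to the holdout.
2. Repeat the following *trial* until one is accepted:
   - Draw $(a,s)\in A_j\times\{-1,1\}$ with probability proportional to $\exp\big(s(\hat\mu_H(a)-g(a))/\rho_j\big)$.
   - Play the witness of $a$ for $n_j$ rounds, and let $Y$ be the average payoff observed for $a$.
   - Draw $\zeta$ uniformly in $[0,1]$, and accept if $\zeta\le\exp\big(s(Y-\hat\mu_H(a))/\rho_j-2\big)$.
3. Return $(a,Y)$ from the accepted trial.

The holdout is kept across epochs. It directs each audit to an arm where $g$ is nearly the most inaccurate, so a few trials replace a scan of $A_j$. The product of the two exponentials does not contain $\hat\mu_H$. This cancellation prevents the oracle from adapting to the noise of the holdout.

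## 5. Finite-Time Regret Analysis

The two theorems below hold for every $\mu$ as in Section 2, every family $\mathcal S$ and every $(\alpha,\beta)$-oracle. All proofs are in Appendix A.

**Theorem 1** *Let Assumptions 1 and 2 hold with $p=1$. GCB-Split with $\lambda=\sqrt{3\ell\ell_0KN/(\sigma^2\Gamma_{KN})}$ satisfies*

$$\mathcal R_N\le\Lambda_1\Big(11\sigma\sqrt{\ell\ell_0\,KN\,\Gamma_{KN}}+6K_0\Gamma_{KN}+4K\Big).$$

*Any upper bound on $\Gamma_{KN}$ may replace it in both formulas.*

**Theorem 2** *Let Assumptions 1 and 2 hold with $p=\infty$. There is a universal constant $\bar c$ such that, with probability at least $1-\delta$, GCB-Audit makes $\mathcal O(M\ell^3/\beta)$ oracle calls in total and satisfies*

$$\sum_{t=1}^N\Delta(S_t)^2\le B:=\bar c\,\Lambda_\infty^2(1+\sigma^2)\,\ell^4\,(\Gamma_N+1).$$

*On this event $\sum_t\Delta(S_t)\le\min\{\sqrt{NB},\,B/\Delta_{\min}\}$, where $\Delta_{\min}$ is the smallest positive gap.*

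The gap bounds the pseudo-regret of a round from above. The exceptional event adds at most $4\Lambda_\infty$ to $\mathcal R_N$ if $\beta=1$, by Equation (1), and at most $r_\mu^*$ otherwise.

Neither theorem implies the other. Theorem 1 loses a factor $\sqrt K$ on a reward such as $\min_{a\in S}\mu(a)$, and Theorem 2 loses such a factor on a sum.

The next proposition shows that the rates are tight. A general lower bound of order $\sqrt{N\Gamma_N}$ for single arms is due to Ma and Scarlett (2026). We claim no novelty for it and include a short proof of the form we need.

**Proposition 3** *Let $N\ge2\sigma^2$, $J=[-1,1]$ and $\alpha=\beta=1$.*

*(a) Take any arms and kernels with $m:=\lfloor\Gamma_N/\log(1+N/\sigma^2)\rfloor\ge2$. There is a problem on them with $\Lambda_\infty=1$ in which every policy has $\mathcal R_N\ge\sigma\sqrt{mN}/8$ for some $\mu$.*

*(b) Let the $C$ subsets be copies of one set with information gain $\gamma_N$, and suppose that $m:=\lfloor\gamma_N/\log(1+N/\sigma^2)\rfloor\ge2$. There is a problem with additive rewards and one arm played per subset in which every policy has $\mathcal R_N\ge C\sigma\sqrt{mN}/8$ for some $\mu$.*

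Thus, for every kernel as in (a), the worst-case regret over constraints, rewards with $\Lambda_\infty=1$, and oracles is $\sqrt{N\Gamma_N}$ up to logarithms.

Case (b) has the structure of an advertising campaign with $C$ subcampaigns. There $K=C$, $K_0=1$, and $\Gamma_{CN}\le2C\gamma_N$ by subadditivity. Theorem 1 gives the matching bound $\tilde{\mathcal O}(C\sqrt{N\gamma_N})$ under any budget constraint. For the squared exponential kernel this is the rate $\tilde{\mathcal O}(C\sqrt N)$ of Accabi et al. (2018), now valid for each fixed $\mu$.

## 6. Related Works

CMABs with a GP prior are analyzed by Accabi et al. (2018), Nuara et al. (2022), Nika et al. (2025) and Sandberg et al. (2025). Their guarantees hold in probability or in expectation over the prior. For fixed linear payoffs, approximation oracles are treated by Qin et al. (2014) and Wen et al. (2015). The closest result is that of Takemura et al. (2021), who prove $\tilde{\mathcal O}(d\sqrt{KN}+dK)$ under the reward assumptions of Theorem 1. They allow changing features and sub-Gaussian noise, which we do not. Their matching lower bound uses $K2^d$ arms. Theorem 1 scales as $\sqrt{dKN\log M}$, up to logarithms of $K$ and $N$, so it recovers their rate for that many fixed arms and improves it for fewer.

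For non-combinatorial kernel bandits, the optimistic analysis of Chowdhury and Gopalan (2017) gives $\Gamma_N\sqrt N$. Lattimore (2023) shows that wider intervals are unavoidable under general adaptive sampling. The optimal rate is reached through elimination by Valko et al. (2013), Camilleri et al. (2021) and Li and Scarlett (2022). Under Hölder smoothness, local polynomial models offer another route (Liu et al., 2021), but they do not cover general kernels. Jin (2026) studies linear bandits with adaptively chosen action sets. In that model the best action changes and past actions cannot be replayed, whereas our proofs use a fixed comparator or replay.

Several of our ingredients come from elsewhere. Equation (4) is Gaussian data thinning (Neufeld et al., 2024), which Chandak et al. (2026) apply to offline data in linear bandits. Bonuses proportional to a variance appear in adversarial bandits (Bartlett et al., 2008). Correcting a predictor at errors chosen with exponential weights follows Hardt et al. (2012). Dwork et al. (2015) introduced reusable holdouts, where the information released accumulates with use. Dughmi et al. (2017) sample exactly from exponential weights of unknown means. To our knowledge, the index of Algorithm 1 is new, and so is the use of a holdout only as a proposal distribution that fresh observations cancel.

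## 7. Conclusions

We showed that combinatorial bandits with correlated arms can be learned at the optimal worst-case rate using any approximation oracle, without assuming that the payoffs come from a prior.

Some questions remain. The logarithmic factors are not optimized, and GCB-Split needs Gaussian noise of known variance. GCB-Audit uses $\tilde{\mathcal O}(M/\beta)$ oracle calls, which can exceed one per round when $M$ is large. We do not know whether one call per round suffices for Theorem 2.

## Appendix A. Proofs

Throughout, $S^*$ is a fixed maximizer of $r_\mu$.

### A.1 Proof of Theorem 1

**Step 1: confidence intervals.** Draw the noises of the copies in advance, as an array $\xi(s,a,j)$ of independent $\mathcal N(0,N\sigma^2)$ variables indexed by round, arm and copy. Let $\mathcal F_t$ be generated by the layers $\xi(\cdot,\cdot,j)$ with $j\le t$ and by the randomness of the first $t$ oracle calls. By induction, $S_1,\dots,S_t$ are $\mathcal F_t$-measurable. Hence $\hat\sigma_t$ and the regression weights of round $t$ are $\mathcal F_{t-1}$-measurable, while layer $t$ is independent of $\mathcal F_{t-1}$.

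Fix an arm $a$ and omit it from the notation. By Equation (2),

$$\theta_t=\mu+b_t+e_t,\qquad|b_t|\le p_t^{-1/2},$$

where, given $\mathcal F_{t-1}$, the variable $e_t$ is a centered Gaussian of variance at most $N/p_t$. By the Cauchy–Schwarz inequality, $|\sum_{s\le t}p_sb_s|\le\sqrt{NP_t}$.

The posterior variance equals $\phi(a)^{\mathsf T}V^{-1}\phi(a)$, where $V:=\boldsymbol I+\sigma^{-2}\sum_\tau\phi(a_\tau)\phi(a_\tau)^{\mathsf T}$. As there are at most $KN$ observations, $p_t\le(1+KN/\sigma^2)p_1$. Therefore

$$\frac{P_N}{p_1}\le e^{\ell_0-1},\qquad\sum_{t=1}^N\frac{p_t}{P_t}\le1+\log\frac{P_N}{p_1}\le\ell_0.\tag{5}$$

We bound $X_t:=\sum_{s\le t}p_se_s$ by the method of mixtures (Abbasi-Yadkori et al., 2011). For each real $x$, the process $\exp(xX_t-x^2NP_t/2)$ is a supermartingale starting at 1. Integrating over $x\sim\mathcal N(0,1/(Np_1))$ shows that the same is true of

$$\sqrt{\frac{p_1}{P_t+p_1}}\,\exp\frac{X_t^2}{2N(P_t+p_1)}.$$

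By Ville's inequality, this process stays below $M/\delta$ with probability at least $1-\delta/M$. In that case Equation (5) gives $X_t^2\le4\ell NP_t$ for all $t\le N$. By a union bound, with probability at least $1-\delta$, all arms and rounds satisfy

$$|m_t(a)-\mu(a)|\le(1+2\sqrt\ell)\sqrt{N/P_t(a)}\le w_t(a).\tag{6}$$

**Step 2: regret decomposition.** Given the query and the past, the expected value of $r_{u_t}(S_t)$ is at least $\alpha\beta r_{u_t}(S^*)$. Applying Equation (1) to $S^*$ and to $S_t$ gives

$$\mathcal R_N\le\Lambda_1\,\mathbb E\sum_{t=1}^N\Big[\sum_{a\in S^*}(\mu(a)-u_t(a))_++\sum_{a\in S_t}(u_t(a)-\mu(a))_+\Big].\tag{7}$$

The failure of Equation (6) contributes at most $4KN\delta\le4K$ to the expectation. Assume from now on that it holds, so that $\mu-2w_t\le m_t-w_t\le\mu$. Projecting onto $J$ increases neither positive part in Equation (7).

**Step 3: the two sums.** By the inequality of arithmetic and geometric means,

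$$(\mu-u_t)_+\le(2w_t-\lambda\hat\sigma_t^2)_+\le\frac{w_t^2}{\lambda\hat\sigma_t^2}=\frac{9\ell N}{\lambda}\cdot\frac{p_t}{P_t}.$$

By Equation (5), the terms over $S^*$ total at most $9\ell\ell_0KN/\lambda$.

For the played arms, $(u_t-\mu)_+\le\min\{2,\lambda\hat\sigma_t^2\}$. Put $x_{t,i}:=\sigma^{-2}\sum_{a\in S_t\cap\mathcal D_i}\hat\sigma_t^2(a)$. The arms of $S_t\cap\mathcal D_i$ contribute at most

$$\min\{2K_0,\lambda\sigma^2x_{t,i}\}\le\tfrac32(2K_0+\lambda\sigma^2)\log(1+x_{t,i}).$$

Different subsets are uncorrelated, so Equation (3) applies to the batches $S_t\cap\mathcal D_i$. These terms therefore total at most $3(2K_0+\lambda\sigma^2)\Gamma_{KN}$. Altogether,

$$\mathcal R_N/\Lambda_1\le9\ell\ell_0KN/\lambda+3\lambda\sigma^2\Gamma_{KN}+6K_0\Gamma_{KN}+4K.$$

Substituting $\lambda$ and using $6\sqrt3<11$ completes the proof. ∎

### A.2 Proof of Theorem 2

Consider an audit of level $j$, after its holdout has been extended. Write $\rho:=\rho_j$ and $D:=\max_{a\in A_j}|\mu(a)-g(a)|$. We use three terms:

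- The holdout is *accurate* if $|\hat\mu_H-\mu|\le\rho$ on $A_j$.
- A pair $(a,Y)$ is *accurate* if $|Y-\mu(a)|\le\rho$.
- A pair $(a,Y)$ *misses* if $|Y-g(a)|<D-(\ell+1)\rho$.

Let $\nu_a:=\mathcal N(\mu(a),\sigma^2/n_j)$, and define a probability measure on $A_j\times\mathbb R$ by

$$Q(a,dY)\ \propto\ \cosh\Big(\frac{Y-g(a)}{\rho}\Big)\,\mathbf 1\{|Y-\mu(a)|\le\rho\}\,\nu_a(dY).$$

This measure does not depend on the holdout.

**Lemma 4** *Given an accurate holdout, the law of the audit's output, restricted to accurate pairs, is at most $Q$. Moreover, $Q(\text{miss})\le4Me^{-\ell}$.*

**Proof** For an accurate pair, the exponent in the acceptance rule lies in $[-4,0]$. Let $Z$ be the normalizing constant of the proposal. The probability that a trial draws $(a,s)$, observes an accurate value in $dY$, and accepts is

$$\frac1Ze^{s(\hat\mu_H(a)-g(a))/\rho}\;e^{s(Y-\hat\mu_H(a))/\rho-2}\,\nu_a(dY)=\frac{e^{-2}}{Z}\,e^{s(Y-g(a))/\rho}\,\nu_a(dY).$$

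Summing over $s$ gives a constant multiple of $Q$. The trials are independent and identically distributed, so the restricted law of the output is also a multiple of $Q$. Its mass is at most 1, which proves the first claim.

Under $\nu_a$, a pair is accurate with probability at least $1-2e^{-\ell}\ge1/2$. An arm attaining $D$ thus contributes at least $\frac14e^{D/\rho-1}$ to the normalizing constant of $Q$. The pairs that miss contribute at most $Me^{D/\rho-\ell-1}$. ∎

For the next lemma, let the algorithm continue beyond round $N$ with unchanged parameters. Every audit ends almost surely, since the holdout variances can be made arbitrarily small and each trial is accepted with positive probability. Number the trials consecutively over the whole run.

**Lemma 5** *With probability at least $1-\delta$, all of the following hold.*

*(i) The first $N$ trials produce accurate pairs.*

*(ii) Each audit containing one of these trials has an accurate holdout. If it ends within these trials, its output does not miss.*

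*(iii) For each $n\le N$, if there are $n$ trials, at least $n/(2e^4)-\ell$ of the first $n$ are accepted.*

*(iv) In the first $N$ epochs, each $\mathsf{Query}(u)$ returns $S$ with $r_u(S)\ge\alpha r_u^*$.*

**Proof** Property (i) fails with probability at most $2Ne^{-\ell}$, by the choice of $n_j$. An epoch has at most $LM$ queries, so (iv) fails with probability at most $NLMe^{-\ell}$.

For (ii), draw in advance the sequence $\omega$ of noises of the successive holdout observations. Call *record* the list of oracle answers and audit outputs. The record determines the queries, the sets $A_j$, the witnesses and $g$. It also determines which arms enter the holdout, because $\hat\sigma_H$ does not depend on observed values. Rejected trials affect none of these objects. Given $\omega$ and the record so far, the next oracle answer has a law that does not involve $\omega$, and the next audit runs on fresh randomness.

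Define an *ideal* process, with law $\mathbb P^\circ$, by drawing each audit output from its measure $Q$ and leaving everything else unchanged. Under $\mathbb P^\circ$ the record is independent of $\omega$. Let $E_n$ be the event that the $n$-th audit exists and has an inaccurate holdout. Let $E_n'$ be the event that it exists and its output misses. Conditioning on the record, Equation (2) and the Gaussian tail bound give $\mathbb P^\circ[E_n]\le2Me^{-\ell}$. Lemma 4 gives $\mathbb P^\circ[E_n']\le4Me^{-\ell}$.

Call an audit *regular* if its holdout and its output are both accurate. Fix $\omega$. The two processes have the same transition laws for oracle answers. By Lemma 4, the real transition law of an audit, restricted to regular outcomes, is at most the ideal one. Composing these inequalities along the record and integrating over $\omega$ gives

$$\mathbb P[E_n,\text{ audits }1,\dots,n-1\text{ regular}]\le\mathbb P^\circ[E_n],\qquad\mathbb P[E'_n,\text{ audits }1,\dots,n\text{ regular}]\le\mathbb P^\circ[E'_n].$$

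If (i) holds and (ii) fails, the first violation of (ii) is one of the events on the left, with $n\le N$. This has probability at most $6MNe^{-\ell}$.

Under (i) and (ii), each of the first $N$ trials is accepted whenever $\zeta\le e^{-4}$. Draw the variables $\zeta$ in advance, and let $W_n$ count such values among the first $n$. Then $\mathbb Ee^{-W_n}\le\exp(-n/(2e^4))$, so $\mathbb P[W_n<n/(2e^4)-\ell]\le e^{-\ell}$. Property (iii) therefore adds at most $Ne^{-\ell}$ to the failure probability.

The total is at most $10MN^2e^{-\ell}\le\delta$. ∎

From now on we assume the event of Lemma 5 and stop the run after round $N$. Each trial takes at least one round, and so does each epoch before the last. Hence the lemma covers the whole stopped run. In particular, a passed audit of level $j$ certifies that

$$\max_{a\in A_j}|\mu(a)-g(a)|\le2\rho_j+(\ell+1)\rho_j=\varepsilon_j.\tag{8}$$

**Lemma 6** *Every super-arm played in an audit of level $j$ has gap at most $10\Lambda_\infty\varepsilon_j$. The final super-arm, if played, has gap at most $10\Lambda_\infty\varepsilon_{L+1}$.*

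**Proof** We also prove, by induction over the epochs, that $|z(a)-\mu(a)|\le\varepsilon_{h(a)}$ for all $a$. This holds initially because $|\mu|\le1$.

Fix an epoch and $j\in\{1,\dots,L+1\}$, and suppose that all its audits of levels below $j$ pass. We claim that, at every moment of Step 2,

$$|z'(a)-\mu(a)|\le\begin{cases}\varepsilon_{h'(a)}&\text{if }h'(a)<j,\\2\varepsilon_{j-1}&\text{if }h'(a)\ge j.\end{cases}\tag{9}$$

If $a$ has not been promoted in this epoch, the claim follows from the induction hypothesis. Otherwise $z'(a)$ is the projection of $g(a)$ onto an interval of length $2\varepsilon_{h(a)}$ that contains $\mu(a)$. Hence

$$|z'(a)-\mu(a)|\le\min\{|g(a)-\mu(a)|,\ 2\varepsilon_{h(a)}\}.$$

Also, $a\in A_i$ whenever $h(a)<i\le h'(a)$. If $h'(a)<j$, apply Equation (8) at level $h'(a)$. If $h'(a)\ge j$ and $h(a)<j-1$, apply it at level $j-1$. In the remaining case $2\varepsilon_{h(a)}\le2\varepsilon_{j-1}$. This proves Equation (9). Taking $j=L+1$ shows that a commit preserves the induction hypothesis.

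Let $S$ be a witness for $A_j$, or the final super-arm if $j=L+1$, and let $u$ be the query that produced it. At that moment all arms of $S$ had $h'\ge j-1$. By Equation (9), $u\ge\mu-2\varepsilon_{j-1}$ on $\mathcal D$ and $u\le\mu+3\varepsilon_{j-1}$ on $S$. Equation (1) and Lemma 5(iv) give

$$\alpha r^*_\mu\le\alpha r_u(S^*)+2\Lambda_\infty\varepsilon_{j-1}\le r_u(S)+2\Lambda_\infty\varepsilon_{j-1}\le r_\mu(S)+5\Lambda_\infty\varepsilon_{j-1}.$$

Since $\varepsilon_{j-1}=2\varepsilon_j$, the lemma follows. ∎

**Lemma 7** *The total number $\bar F$ of corrections is at most $4\Gamma_N$.*

**Proof** Suppose that $\mathcal D_i$ receives $n\ge1$ corrections $(a_\tau,Y_\tau,\varrho_\tau)$. Let $\boldsymbol G$ be their Gram matrix and $\boldsymbol R:=\operatorname{diag}(\varrho_\tau^2)$. Just before correction $\tau$, let $g_\tau$ be the predictor and let $x_\tau\varrho_\tau^2$ be its posterior variance at $a_\tau$. Then

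$$\sum_\tau\frac{(Y_\tau-g_\tau(a_\tau))^2}{\varrho_\tau^2(1+x_\tau)}=\boldsymbol Y^{\mathsf T}(\boldsymbol G+\boldsymbol R)^{-1}\boldsymbol Y=\min_f\Big\{\|f\|^2+\sum_\tau\frac{(Y_\tau-f(a_\tau))^2}{\varrho_\tau^2}\Big\}.$$

The first equality comes from factoring the density of $\mathcal N(0,\boldsymbol G+\boldsymbol R)$ into successive conditionals. The second is the value of ridge regression (see Zhdanov and Kalnishkan, 2013).

All corrections are accurate, so taking $f=\mu_i$ bounds the right side by $1+n\le2n$. Each numerator on the left exceeds $4\varrho_\tau^2$. Hence $\sum_\tau(1+x_\tau)^{-1}\le n/2$, and

$$\frac n2\le\sum_\tau\frac{x_\tau}{1+x_\tau}\le\sum_\tau\log(1+x_\tau)=\log\det\Big(\boldsymbol I+\sum_\tau\varrho_\tau^{-2}\phi(a_\tau)\phi(a_\tau)^{\mathsf T}\Big).$$

A correction of level $j$ comes from a trial of $n_j$ rounds, and $\rho_j^{-2}\le n_j/\sigma^2$. The right side is therefore at most $2\gamma_{i,N_i}$, where $N_i$ is the total length of these $n$ trials. Since $\sum_iN_i\le N$, summing over the subsets proves the lemma. ∎

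**Proof of Theorem 2** Exactly $\bar F$ epochs are discarded. An epoch that commits without a final super-arm makes at least $LM/(\bar F+1)$ promotions, and at most $LM$ promotions are ever committed. Counting the last epoch, there are at most $2(\bar F+1)$ epochs, and hence at most $2L(\bar F+1)$ audits. Each accepted trial ends an audit. By Lemma 5(iii), Lemma 7 and $L\le\ell$, the number of trials, including a possibly unfinished one, is $\mathcal O(\ell(\Gamma_N+1))$.

We now sum the squared gaps over the three kinds of rounds, using Lemma 6.

*Trials.* A trial of level $j$ contributes at most

$$100\Lambda_\infty^2n_j\varepsilon_j^2\le100\Lambda_\infty^2\big(2\sigma^2\ell(\ell+3)^2+1\big).$$

All trials together contribute $\mathcal O(\Lambda_\infty^2(1+\sigma^2)\ell^4(\Gamma_N+1))$.

*Holdout rounds.* Just before arm $a$ is added at level $j$, we have $\varepsilon_j<(\ell+3)(1+\sqrt{2\ell})\hat\sigma_H(a)$. For $x\in[0,1]$ we have $x\le(1+\sigma^2)\log(1+x/\sigma^2)$. By Equation (3), the variances $\hat\sigma_H^2(a)$ of these rounds therefore sum to at most $2(1+\sigma^2)\Gamma_N$. Their contribution is $\mathcal O(\Lambda_\infty^2(1+\sigma^2)\ell^3\Gamma_N)$.

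*Final super-arm.* These rounds contribute at most $100\Lambda_\infty^2N\varepsilon_{L+1}^2\le25\Lambda_\infty^2$.

This proves $\sum_t\Delta(S_t)^2\le B$. The two bounds on $\sum_t\Delta(S_t)$ follow from the Cauchy–Schwarz inequality and from $\Delta(S)\le\Delta(S)^2/\Delta_{\min}$.

It remains to count the queries. The last epoch makes at most $LM$, and the earlier committed epochs make at most $LM$ together. The discarded epochs make at most

$$\sum_{f=1}^{\bar F}\lceil LM/f\rceil\le LM(1+\log N)+\bar F.$$

Since $\bar F\le4\Gamma_N\le2M\log(1+N/\sigma^2)$, there are $\mathcal O(M\ell^2)$ queries. Each takes at most $\lceil\ell/\beta\rceil$ oracle calls. ∎

### A.3 Proof of Proposition 3

(a) Put $\epsilon^2:=\sigma^2\Gamma_N/N$. Choose $A\subseteq\mathcal D$ to maximize $\det(\boldsymbol G_A/\epsilon^2)$, where $\boldsymbol G_A$ is the Gram matrix of $A$ and the empty determinant is 1. Adding an arm cannot increase this quantity, so every $\phi(a)$ is within distance $\epsilon$ of the span of $\phi(A)$. Removing an arm cannot increase it either, so each element of $\phi(A)$ is at distance at least $\epsilon$ from the span of the others.

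By the first fact, the Gram matrix of any $N$ arms is a sum of two positive semidefinite matrices. One has rank at most $|A|$ and trace at most $N$, and the other has trace at most $N\epsilon^2$. Hence $2\Gamma_N\le|A|\log(1+N/\sigma^2)+\Gamma_N$, which gives $|A|\ge m$.

Take distinct $a_1,\dots,a_m\in A$, and let the super-arms be their singletons, with $r_\eta(\{a\})=\eta(a)$ and an exact oracle that does not depend on $\mu$. Put $\kappa:=\frac\sigma2\sqrt{m/N}\le\epsilon$. By the second fact, there are functions $f_1,\dots,f_m$ of norm at most $\kappa/\epsilon\le1$ with $f_j(a_i)=\kappa\mathbf 1\{i=j\}$.

We conclude as in Auer et al. (2002). Let $T_j$ count the plays of $a_j$, and let $\mathbb E_j$ and $\mathbb E_0$ refer to $\mu=f_j$ and $\mu=0$. Pinsker's inequality gives

$$\mathbb E_jT_j\le\mathbb E_0T_j+\frac{N\kappa}{2\sigma}\sqrt{\mathbb E_0T_j}.$$

Since $\sum_j\mathbb E_0T_j=N$, the average of the right side over $j$ is at most $N/m+N/4\le3N/4$. The average pseudo-regret is therefore at least $\kappa N/4=\sigma\sqrt{mN}/8$.

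(b) Apply this construction in each subset, with independent uniform indices $j$. Let a super-arm consist of any one of the $m$ selected arms from each subset. Given the indices of the other subsets, a policy acts on one subset as a randomized policy for the problem in (a). The $C$ average pseudo-regrets add up. ∎
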